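# Maximum Quadratic Assignment with Pair-Dependent Metrics: Ratio 3/8 − ε and Matching NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithm; quadratic assignment problem; triangle inequality; local search; hardness of approximation

## 1 Introduction

An instance of MAXIMUM QUADRATIC ASSIGNMENT consists of nonnegative symmetric $n\times n$ matrices $A$, $B$ and $C$. A permutation $\pi$ of $V=\{1,\dots,n\}$ places *item* $i$ at *location* $\pi(i)$, and its weight is $\sum_{i\ne j}a_{ij}b_{\pi(i),\pi(j)}+\sum_i c_{i,\pi(i)}$. For $B$ satisfying the triangle inequality (TI), Arkin, Hassin and Sviridenko [2] gave a $\frac14$-approximation. (They write the objective in terms of $\pi^{-1}$.) Nagarajan and Sviridenko [14] obtained $\frac12(1-\frac1e)\approx0.316$ for the quadratic objective. This is the best published guarantee that we know.

This note raises the guarantee and weakens the hypothesis. We let every pair of items have its own metric $d_{ij}=d_{ji}$ on the locations. Here a *metric* is a nonnegative symmetric function that vanishes on the diagonal and satisfies TI. Given these metrics and any nonnegative matrix $C$, we maximize $W=Q+L$, where

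$$Q(\pi)=\sum_{i<j}d_{ij}(\pi(i),\pi(j)),\qquad L(\pi)=\sum_i c_{i,\pi(i)}.$$

We call this problem PAIRWISE METRIC ASSIGNMENT. The problem of [2] is the case $d_{ij}=2a_{ij}B$, with the unused diagonal of $B$ set to zero.

For every fixed $\varepsilon>0$ we give a deterministic $(\frac38-\varepsilon)$-approximation that runs in time $n^{O(1/\varepsilon)}$. We also show that ratio $\frac38+\varepsilon$ is NP-hard for PAIRWISE METRIC ASSIGNMENT.

Both results have a sharper form. Define the *linear share* $\lambda$ of an instance with positive optimum as the largest value of $L(\sigma)/W(\sigma)$ over optimal permutations $\sigma$. Put

$$\rho(\lambda)=\max_{0\le s\le1}\Big(s-\tfrac23(1-\lambda)s^2\Big)=\begin{cases}\dfrac{3}{8(1-\lambda)}, & 0\le\lambda\le\frac14,\\[2mm] \dfrac{1+2\lambda}{3}, & \frac14\le\lambda\le1.\end{cases}$$

Without knowing $\lambda$, the algorithm achieves ratio $\rho(\lambda)-\varepsilon$ (Theorem 1). For PAIRWISE METRIC ASSIGNMENT, no constant above $\rho(\lambda)$ is achievable in polynomial time for any rational $\lambda$, unless P = NP (Theorem 3).

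For $\lambda>\frac14$ we have $\rho(\lambda)>\frac12$. For rational $\lambda\ge\frac14$, the constant $\rho(\lambda)$ is best possible already for the three-matrix problem of [2], unless NP ⊆ BPP (Theorem 4). We make no optimality claim for the three-matrix problem when $\lambda<\frac14$.

The ratio $\frac38-\varepsilon$ also holds when a nonnegative monotone submodular function of the assignment is added to $W$ (Theorem 2).

## 2 Special cases and related problems

In LAWLER'S QUADRATIC ASSIGNMENT [10], each pair of items has an arbitrary table of values, indexed by pairs of locations. Our problem is the maximization version in which every table is a metric. The guarantees of [2, 14] under TI require all tables to be multiples of one matrix. They therefore do not cover the next three examples.

In MULTICOMMODITY QUADRATIC ASSIGNMENT, there are several weight matrices $A^h$, each with its own metric $B^h$, and $d_{ij}=2\sum_h a^h_{ij}B^h$. This includes MAX CLUSTERING WITH GIVEN SIZES with a different metric for each cluster, and MAX TSP with a different metric for each leg of the tour.

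In ASSIGNMENT WITH DIMINISHING RETURNS, there is one metric $B$, but items $i$ and $j$ benefit from separation only up to a threshold $t_{ij}$. Then $d_{ij}(p,q)=2a_{ij}\min\{b_{pq},t_{ij}\}$, which is again a metric.

In WEIGHTED MULTIDIMENSIONAL ARRANGEMENT, the locations are points of a real vector space, and each pair of items measures distance in its own norm.

In MAX DISPERSION, there is one metric and $A$ describes a single clique. Ratio $\frac12$ is known for this case [8], even with a matroid constraint and an added monotone submodular function [4]. For distances of negative type, exchanges of bounded size give an approximation scheme for dispersion under matroid intersection constraints [5].

Without TI, the three-matrix problem can be approximated within a factor $O(\sqrt n)$. It cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has randomized quasi-polynomial time algorithms [12].

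Our algorithm borrows three ideas. Random swaps within disjoint pairs of locations come from [2]. Local search with exchanges of bounded size, and its analysis for submodular functions, follow Lee, Sviridenko and Vondrák [11]. Guiding the search by a function other than the objective is the non-oblivious local search of [9], which is applied to dispersion in [5]. Unlike [2], we pair the locations without looking at any distance, so that one pairing serves all the metrics.

## 3 Algorithm

Fix an integer $k\ge8$ divisible by 4. Define

$$r_{ip}=\frac1n\sum_{j\ne i}\sum_{o\in V}d_{ij}(p,o),\qquad R(\pi)=\sum_i r_{i,\pi(i)},$$

and, for $0\le s\le1$,

$$W_s=s^2Q+sL+s(1-s)R,\qquad \Phi_s=\tfrac13s^2Q+sL+s(1-s)R.$$

Algorithm *Exchange and Reflect* is given in Figure 1. We write $apx$ for the expected weight of its output and $opt$ for the maximum of $W$. We may assume $opt>0$.

```
Exchange and Reflect
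input
  1. A metric d_ij on V for every pair of items i, j.
  2. A nonnegative n × n matrix C.
returns
  A permutation of V.
begin
  for s = 1/k, 2/k, ..., 1
    π_0 := the identity.
    for l = 1, ..., kn
      π_l := a maximizer of Φ_s among the permutations that
             differ from π_(l-1) on at most k items.
    end for
    π := a maximizer of W_s among π_0, ..., π_(kn).
    Identify the locations with Z_n and draw t uniformly from Z_n.
    for each orbit {p, t-p} of the map p -> t-p, independently
      with probability s:  θ(p) := p,    θ(t-p) := t-p.
      otherwise:           θ(p) := t-p,  θ(t-p) := p.
    end for
    Record the candidate θ∘π.
  end for
  return a candidate of maximum weight W.
end Exchange and Reflect
```

Figure 1: Algorithm *Exchange and Reflect*

**Theorem 1** *For every instance of PAIRWISE METRIC ASSIGNMENT, every permutation $\sigma$ and every $s\in\{\frac1k,\frac2k,\dots,1\}$,*

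$$apx\ge\Big(1-\frac5k\Big)\Big[\big(s-\tfrac23s^2\big)Q(\sigma)+sL(\sigma)\Big].\tag{1}$$

*Consequently, if the instance has linear share $\lambda$, then*

$$apx\ge\Big(1-\frac6k\Big)\rho(\lambda)\,opt\ge\Big(1-\frac6k\Big)\frac38\,opt.$$

**Proof:** Fix $s$. We first show that the random swaps turn any permutation $\pi$ into one of expected weight at least $W_s(\pi)$.

Let $d$ be a metric and let $p\ne q$ be locations. If $t\ne p+q$, then $p$ and $q$ lie in different orbits. Dropping the nonnegative term in which both orbits are swapped, we obtain

$$\mathbb E[d(\theta(p),\theta(q))\mid t]\ge s^2d(p,q)+s(1-s)\big[d(p,t-q)+d(t-p,q)\big].$$

This also holds for $t=p+q$, since the left side is then $d(p,q)$ and the bracket vanishes. Each of $t-p$ and $t-q$ is uniformly distributed, so

$$\mathbb E\,d(\theta(p),\theta(q))\ge s^2d(p,q)+\frac{s(1-s)}n\sum_{o\in V}\big[d(p,o)+d(q,o)\big].$$

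Apply this with $d=d_{ij}$, $p=\pi(i)$ and $q=\pi(j)$, and sum over $i<j$. For the linear term, note that each item keeps its location with probability at least $s$. Hence

$$\mathbb E\,W(\theta\circ\pi)\ge W_s(\pi).\tag{2}$$

Next we analyze the exchanges. Let $\sigma^*$ maximize $\Phi_s$, put $\Phi^*=\Phi_s(\sigma^*)$, and let $\pi$ be any permutation. We construct a permutation $\tau$ and a partition of the items into *blocks* $S$ such that $|S|\le k$ and $\tau(S)=\pi(S)$.

Along a cycle of $\pi^{-1}\sigma^*$, the permutation $\sigma^*$ sends each item to the location that $\pi$ gives to the next item. A cycle of length at most $k$ forms one block, on which $\tau=\sigma^*$. A cycle of length $\ell>k$ is cut into $\lceil\ell/k\rceil$ arcs of at most $k$ items, with the pattern of cuts rotated uniformly at random. Each arc is a block. On an arc, $\tau$ agrees with $\sigma^*$, except that the last item receives the location that $\pi$ gives to the first.

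An item of a long cycle is last in its arc with probability $\lceil\ell/k\rceil/\ell\le2/k$. Every term of $\Phi_s$ is nonnegative and involves at most two items. Therefore some choice of cuts gives

$$\Phi_s(\tau)\ge\Big(1-\frac4k\Big)\Phi^*.\tag{3}$$

Fix such a choice. Let $\pi_S$ be the permutation that agrees with $\tau$ on $S$ and with $\pi$ elsewhere. We claim that

$$\sum_S\big[Q(\pi_S)-Q(\pi)\big]\ge Q(\tau)-3Q(\pi).\tag{4}$$

Consider a pair $i<j$, and write $d=d_{ij}$, $p=\pi(i)$, $q=\pi(j)$, $p'=\tau(i)$ and $q'=\tau(j)$. If $i$ and $j$ share a block, they contribute $d(p',q')-d(p,q)$ to the left side. Otherwise they contribute

$$d(p',q)+d(p,q')-2d(p,q).$$

By TI, $d(p',q')\le d(p',q)+d(q,p)+d(p,q')$. In both cases the contribution is thus at least $d(p',q')-3d(p,q)$, which proves (4).

Since $L$ is linear, $\sum_S[L(\pi_S)-L(\pi)]=L(\tau)-L(\pi)$, and the same holds for $R$. Combining these identities with (4) gives

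$$\sum_S\big[\Phi_s(\pi_S)-\Phi_s(\pi)\big]\ge\Phi_s(\tau)-W_s(\pi).\tag{5}$$

Suppose that $W_s(\pi_l)<(1-\frac5k)\Phi^*$ for all $l$. There are at most $n$ blocks, so by (3) and (5) every iteration increases $\Phi_s$ by more than $\Phi^*/(kn)$. Then $\Phi_s(\pi_{kn})>\Phi^*$, a contradiction. The permutation $\pi$ selected by the algorithm therefore satisfies

$$W_s(\pi)\ge\Big(1-\frac5k\Big)\Phi^*\ge\Big(1-\frac5k\Big)\Phi_s(\sigma).\tag{6}$$

Another application of TI gives

$$R(\sigma)=\sum_{i<j}\frac1n\sum_{o\in V}\big[d_{ij}(\sigma(i),o)+d_{ij}(\sigma(j),o)\big]\ge Q(\sigma).$$

Thus $\Phi_s(\sigma)\ge(s-\frac23s^2)Q(\sigma)+sL(\sigma)$, and (1) follows from (2) and (6).

Finally, let $\sigma$ be optimal with $L(\sigma)=\lambda\,opt$. The bracket in (1) equals $(s-\frac23(1-\lambda)s^2)\,opt$. For $\lambda\ge\frac14$, the choice $s=1$ makes it $\rho(\lambda)\,opt$. For $\lambda<\frac14$, put $s^*=\frac3{4(1-\lambda)}\in[\frac34,1)$. The bracket can then be written as

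$$\rho(\lambda)\big(1-(1-s/s^*)^2\big)\,opt.$$

Some value of $s$ tried by the algorithm is within $\frac1{2k}$ of $s^*$, and for this value $(1-s/s^*)^2\le\frac1k$. The second assertion follows because $(1-\frac5k)(1-\frac1k)\ge1-\frac6k$. ∎

Each iteration evaluates $O(n^k)$ permutations. For fixed $k$, the algorithm therefore uses $O(n^{k+3})$ arithmetic operations. Taking $k\ge6/\varepsilon$ gives ratio $\rho(\lambda)-\varepsilon$.

The proof of (2) needs only pairwise independent decisions on the orbits, so a standard small sample space [1] removes the randomness. Name the locations by distinct binary strings $p_1\cdots p_h$, where $h=\lceil\log_2n\rceil$. For independent uniform $\xi_0,\dots,\xi_h\in\mathbb Z_k$, put

$$\xi(p)=\xi_0+p_1\xi_1+\dots+p_h\xi_h\pmod k.$$

These values are uniform and pairwise independent. Indeed, for $p\ne q$ the difference $\xi(p)-\xi(q)$ has a coefficient $\pm1$ and does not involve $\xi_0$. Leave an orbit unswapped exactly when its smallest member $p$ has $\xi(p)\in\{0,\dots,sk-1\}$. Trying all $nk^{h+1}$ choices of $(t,\xi_0,\dots,\xi_h)$ gives a deterministic algorithm with the same guarantee and the same time bound.

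We now add a submodular term. Identify $\pi$ with the set $\{(i,\pi(i)):i\in V\}$.

**Theorem 2** *Let $f$ be a nonnegative monotone submodular function on the subsets of $V\times V$, given by a value oracle. For every fixed $\varepsilon>0$, there is a deterministic polynomial time $(\frac38-\varepsilon)$-approximation for maximizing $Q+L+f$ over all permutations.*

**Proof:** Add $f$ to $W$, add $sf$ to $W_s$, and add $\frac12sf$ to $\Phi_s$. We check that (2), (3) and (5) remain true.

Let $Z$ be a random subset of $X=\{e_1,\dots,e_n\}$ that contains each element with probability at least $\gamma$. By submodularity,

$$f(Z)\ge f(\emptyset)+\sum_{e_l\in Z}\big[f(\{e_1,\dots,e_l\})-f(\{e_1,\dots,e_{l-1}\})\big].$$

All terms are nonnegative, so $\mathbb Ef(Z)\ge\gamma f(X)$. Together with monotonicity, this proves (2) by taking $X=\pi$ and $Z=\pi\cap(\theta\circ\pi)$. It proves (3) by taking $X=\sigma^*$ and $Z=\sigma^*\cap\tau$.

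For (5), submodularity gives

$$f(\pi_S)-f(\pi)\ge\big[f(\pi\cup\pi_S)-f(\pi)\big]-\big[f(\pi)-f(\pi\cap\pi_S)\big].$$

The sets $\pi_S\setminus\pi$ are disjoint with union $\tau\setminus\pi$, so the first brackets sum to at least $f(\pi\cup\tau)-f(\pi)$. The sets $\pi\setminus\pi_S$ are disjoint with union $\pi\setminus\tau$, so the second brackets sum to at most $f(\pi)-f(\pi\cap\tau)$. Hence

$$\sum_S\big[f(\pi_S)-f(\pi)\big]\ge f(\tau)-2f(\pi),$$

and (5) holds.

Inequality (6) and the derandomization follow as before. For $s=\frac34$ we have $\Phi_s(\sigma)\ge\frac38Q(\sigma)+\frac34L(\sigma)+\frac38f(\sigma)$, which proves the theorem. ∎

## 4 Hardness

Both reductions start from LABEL COVER. An instance consists of a bipartite graph $(U_1,U_2,E)$, an alphabet $\Sigma$, and a relation $\Gamma_e\subseteq\Sigma^2$ for each edge $e$. A labeling $\varphi:U_1\cup U_2\to\Sigma$ *satisfies* $e=uv$, where $u\in U_1$, if $(\varphi(u),\varphi(v))\in\Gamma_e$.

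We use the following consequence of the PCP theorem [3] and parallel repetition [15]. For every $\delta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish between:

- *yes-instances*, in which some labeling satisfies every edge;
- *no-instances*, in which every labeling satisfies at most $\delta|E|$ edges.

We also use a type of metric familiar from hardness proofs for facility location [7]. Split a set of points into two sides. Give distance 2 to distinct points on the same side, and distance 1 or 3, chosen arbitrarily, to points on opposite sides. Every triangle has lengths $(2,2,2)$, $(2,1,1)$, $(2,1,3)$ or $(2,3,3)$, so TI holds.

**Theorem 3** *Fix a rational $\lambda\in[0,1)$ and $\varepsilon>0$. Unless P = NP, no polynomial time algorithm has ratio $\rho(\lambda)+\varepsilon$ on the instances of PAIRWISE METRIC ASSIGNMENT with linear share $\lambda$. In particular, ratio $\frac38+\varepsilon$ is NP-hard even when $C=0$.*

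**Proof:** Choose $\delta>0$ and an integer $m\ge2$ with $\delta+\frac3{m-1}<\varepsilon$. Similarly to the multi-prover system of Chuzhoy and Naor [6], we take $m$ players and one independent edge for each pair of them.

For all $1\le g<h\le m$, draw an independent uniform edge $e_{gh}\in E$. Show its end in $U_1$ to player $g$ and its end in $U_2$ to player $h$. The *view* $I_g$ consists of the index $g$ and the $m-1$ vertices shown to $g$, indexed by the other players.

Create an item for each possible view. Create a location for each view together with an assignment of labels to its $m-1$ entries. The locations built from view $i$ form its *home* $H_i$, and different homes are disjoint. Add items with zero weights until items and locations are equal in number.

For a view $i$ of player $g$, let $\mu_i=\Pr[I_g=i]$. For a view $j$ of a player $h>g$, let $\mu_{ij}=\Pr[I_g=i,\ I_h=j]$. If $\mu_{ij}>0$, then $i$ and $j$ determine the edge $e_{gh}$. In this case define, for distinct locations $p,q$,

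$$D_{ij}(p,q)=\begin{cases}6&\text{if one is in }H_i\text{, the other is in }H_j\text{, and their labels satisfy }e_{gh},\\2&\text{if one is in }H_i\text{, the other is in }H_j\text{, and their labels violate }e_{gh},\\4&\text{if both are in }H_i\text{ or both are in }H_j,\\3&\text{if exactly one is in }H_i\cup H_j,\\0&\text{if neither is in }H_i\cup H_j.\end{cases}$$

On $H_i\cup H_j$, this is twice a two-sided metric. Every other triangle has lengths $(0,0,0)$, or $(3,3,x)$ with $0\le x\le6$. Thus $D_{ij}$ is a metric. Set

$$d_{ij}=\frac{(1-\lambda)\mu_{ij}}{3m(m-1)}D_{ij},\qquad c_{ip}=\frac{\lambda\mu_i}m\quad\text{for }p\in H_i,$$

and let all remaining weights be zero. The construction takes polynomial time.

Given $\pi$, let $z$ be the random fraction of players $g$ who are *at home*, meaning that $\pi(I_g)\in H_{I_g}$. Then

$$W(\pi)=\mathbb E\Big[\frac{1-\lambda}{3m(m-1)}\sum_{g<h}D_{I_gI_h}\big(\pi(I_g),\pi(I_h)\big)+\lambda z\Big].\tag{7}$$

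In particular, $Q\le1-\lambda$ and $L\le\lambda$. In a yes-instance, send each view to the location in its home given by a satisfying labeling. Both bounds are attained, so $opt=1$ and the linear share is $\lambda$.

Now consider a no-instance and any $\pi$. Call a pair $g<h$ *satisfied* if both players are at home and their labels satisfy $e_{gh}$. Condition on all the edges other than $e_{gh}$. The location of player $g$ now depends only on the end of $e_{gh}$ in $U_1$, and that of player $h$ only on its end in $U_2$. These locations define a labeling, where we use an arbitrary label whenever a player is not at home. Hence the pair is satisfied with probability at most $\delta$.

Call a pair *exceptional* if one of its two views is placed in the home of the other. Homes are disjoint, so every outcome has at most $m$ exceptional pairs.

A pair that is neither satisfied nor exceptional has distance 2 if both players are at home, 3 if exactly one is, and 0 otherwise. The total distance of these pairs is at most

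$$2\binom{zm}2+3zm(m-zm)\le3m^2\big(z-\tfrac23z^2\big).$$

Every other pair has distance at most 6. Substituting in (7), and using $z-\frac23z^2\le1$, we obtain

$$W(\pi)\le\mathbb E\Big[(1-\lambda)\big(z-\tfrac23z^2\big)+\lambda z\Big]+\frac3{m-1}+\delta<\rho(\lambda)+\varepsilon.$$

An algorithm with the stated ratio would therefore distinguish yes-instances from no-instances. ∎

We close with the three-matrix problem. With a single metric, an item can profit from distances that were intended for other items. We prevent this with the random clouds of Makarychev, Manokaran and Sviridenko [12], and we follow their concentration argument.

**Theorem 4** *Fix a rational $\lambda\in[\frac14,1)$ and $\varepsilon>0$. Consider the three-matrix instances with linear share $\lambda$ in which $A$, $B$ and $C$ are nonnegative and symmetric and $B$ satisfies TI. Unless NP ⊆ BPP, no polynomial time algorithm has ratio $\frac{1+2\lambda}3+\varepsilon$ on these instances, even if the off-diagonal entries of $B$ lie in $\{1,2,3\}$.*

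**Proof:** Let $1/\delta\ge2$ be an integer large enough that $\frac{\rho(\lambda)+3\delta}{1-\delta}<\rho(\lambda)+\varepsilon$. Identify $\Sigma$ with $\mathbb Z_\kappa$. For an integer $N$ to be chosen later, put $N'=N\kappa|U_1|/\delta$. Items and locations are both indexed by $V=V_1\cup V_2$, where

$$V_1=U_1\times\{1,\dots,N\}\times\mathbb Z_\kappa,\qquad V_2=U_2\times\{1,\dots,N'\}\times\mathbb Z_\kappa.$$

Note that $|V_1|=\delta N'$.

For each $uv\in E$, $x\le N$ and $y\le N'$, create a *link*. Its *first end* is the item $(u,x,y\bmod\kappa)$ and its *second end* is the item $(v,y,0)$. There are $T=|E|NN'$ links, and they join distinct pairs of items. The link *controls* the $\kappa^2$ pairs of locations $\{(u,x,\alpha),(v,y,\beta)\}$ with $\alpha,\beta\in\mathbb Z_\kappa$. No pair is controlled by two links.

Retain each link independently with probability $\delta$, and let $M$ be the number of retained links. The reduction fails if $M=0$, an event included in the error bound below. Define the matrices as follows.

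- If $i$ and $j$ are the ends of a retained link, then $a_{ij}=a_{ji}=\frac{1-\lambda}{6M}$. All other entries of $A$ are zero.
- A pair $\{(u,x,\alpha),(v,y,\beta)\}$ has distance 3 in $B$ if it is controlled by a retained link and $(\alpha-y,\beta)\in\Gamma_{uv}$. All other pairs between $V_1$ and $V_2$ have distance 1. Distinct points on the same side have distance 2.
- If $i=(u,x,\alpha)$ and $p=(u,x,\alpha')$ belong to $V_1$, then $c_{ip}=\frac{\lambda\deg(u)N'}{\kappa T}$. All other entries of $C$ are zero.

The three matrices are symmetric, and $B$ is a two-sided metric. A nonzero entry $c_{ip}$ equals $\lambda$ times the fraction of all links whose first end is $i$.

For a permutation $\pi$, let $Y(\pi)$ be the sum, over retained links, of the distance between the locations of their ends. Let $z(\pi)$ be the fraction of all links whose first end is placed in $V_1$. Then

$$Q(\pi)=\frac{(1-\lambda)Y(\pi)}{3M}\le1-\lambda,\qquad L(\pi)\le\lambda z(\pi)\le\lambda.\tag{8}$$

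In a yes-instance with satisfying labeling $\varphi$, send every item $(w,x,\alpha)$ to $(w,x,\alpha+\varphi(w))$. Every retained link receives distance 3, and $L=\lambda$. Thus $opt=1$ and the linear share is $\lambda$.

Now consider a no-instance. Fix $\pi$ before the links are sampled, and write $z=z(\pi)$.

An item of $V_2$ is an end of at most $T/N'$ links, and only $\delta N'$ items are placed in $V_1$. Hence at most $\delta T$ links have their second end placed in $V_1$. They contribute at most $3\delta^2T$ to $\mathbb EY(\pi)$.

Each remaining link has its second end placed in $V_2$. Its distance is a base value plus a possible bonus of 2. The base value is 1 if the first end is placed in $V_1$, and 2 otherwise. The base values contribute at most $\delta T(2-z)$ to $\mathbb EY(\pi)$. The bonus is collected only if both the link and the link that controls its pair of locations are retained. There are two cases.

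- If these two links differ, both are retained with probability $\delta^2$. Such bonuses contribute at most $2\delta^2T$ in expectation.
- If the two links coincide, say as the link given by $(uv,x,y)$, then its ends are placed at locations $(u,x,\alpha)$ and $(v,y,\beta)$, respectively. The bonus requires $(\alpha-y,\beta)\in\Gamma_{uv}$. For fixed $x$ and $y$, label each $u\in U_1$ by the third coordinate of $\pi(u,x,y\bmod\kappa)$ minus $y$. Label each $v\in U_2$ by the third coordinate of $\pi(v,y,0)$. This labeling satisfies at most $\delta|E|$ edges. Summing over $x$ and $y$, at most $\delta T$ links can collect a bonus in this way. These bonuses also contribute at most $2\delta^2T$ in expectation.

Altogether,

$$\mathbb EY(\pi)\le\delta T(2-z+7\delta).$$

We now apply McDiarmid's inequality [13]. Suppose that a function of $T$ independent variables changes by at most $\Delta$ when one variable is changed. The inequality states that it exceeds its mean by $\eta$ or more with probability at most $\exp(-2\eta^2/(T\Delta^2))$.

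Changing the decision on one link changes its own term of $Y(\pi)$ by at most 3, and at most $\kappa^2$ other terms by 2 each. We may therefore take $\Delta=3+2\kappa^2$ and $\eta=\delta^2T$, both for each $Y(\pi)$ and for $-M$. Except with probability $(n!+1)\exp(-2\delta^4T/\Delta^2)$, we have

$$M\ge(1-\delta)\delta T\qquad\text{and}\qquad Y(\pi)\le\delta T\big(2-z(\pi)+8\delta\big)\ \text{ for all }\pi.$$

The bound on $M$ applies to yes-instances as well. Here $T\ge N^2$, while $n=|V|$ is at most $N$ times a polynomial in the size of the LABEL COVER instance. A polynomially large $N$ thus makes the error probability less than $\frac13$.

When these bounds hold, (8) gives, for every $\pi$,

$$W(\pi)\le\frac1{1-\delta}\Big[\frac{(1-\lambda)(2-z(\pi))}3+\lambda z(\pi)+3\delta\Big].$$

The coefficient of $z(\pi)$ in the bracket is $\frac{4\lambda-1}3\ge0$, so the right side is largest at $z(\pi)=1$. It follows that

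$$opt\le\frac{\rho(\lambda)+3\delta}{1-\delta}<\frac{1+2\lambda}3+\varepsilon.$$

An algorithm with the stated ratio would distinguish yes-instances from no-instances with probability at least $\frac23$. ∎
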